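# Optimal Control of Convection-Diffusion Problems around Lipschitz Bodies without Smoothing of the Boundary Flux

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study control in the coefficients of a convection-diffusion equation around Lipschitz bodies in $\mathbb R^d$, $d\ge2$, with a cost containing the $L^2$-norm of the flux through the bodies. Tonn, Urban and Volkwein obtained optimality conditions after smoothing this flux. We remove the smoothing for bounded convection fields and elliptic diffusion matrices that are $C^1$ functions of the control, the latter in a Carleson norm of Dahlberg–Kenig–Pipher type. In this class, the cost is differentiable with an adjoint representation of its gradient, for all sources in a tent space, if and only if it is finite for all these sources. For square Dini diffusion matrices this is always the case, and no weaker concave modulus of continuity makes the flux differentiable in $L^2$. The proof rests on the analytic dependence of the flux on the coefficients. The results are applied to a rotor with Lipschitz blades.

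*Key words.* Convection-diffusion problems, optimal control, optimality conditions, Carleson measures.

## 1. Introduction

The forces on the blades of a ship propeller are surface integrals of derivatives of the state. With the Voith Schneider Propeller in mind, Tonn, Urban and Volkwein [19] minimized
$$\frac12\int_{\partial B}\big|F(n\cdot A(\mu)\nabla u)\big|^2\,d\sigma+\frac\kappa2|\mu-\mu^\circ|^2 ,$$
where $u$ solves a planar convection-diffusion problem outside the bodies $B$. Their existence theorem and optimality system [19, Theorems 3.1, 4.7, 4.8] need a smoothing map $F:H^{-1/2}(\partial B)\to L^2(\partial B)$. The choice $F=\mathrm{Id}$ performed equally well in their computations but was left outside the theory.

For volume costs, as in Casas [3], the energy space suffices. For $F=\mathrm{Id}$, the flux has to be differentiated in $L^2(\partial B)$. Moreover, the adjoint state has only $L^2$ boundary values, so the volume integral representing the gradient has no evident meaning.

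For fixed coefficients, boundary $L^2$ estimates go back to Dahlberg [5] and, under the square Dini condition, to Fabes, Jerison and Kenig [10]. Kenig and Pipher [17] solved the Dirichlet problem in some $L^s$ when the oscillation of the coefficients satisfies a Carleson condition (the DKP condition). A prescribed exponent is obtained in [8] when the Carleson and Lipschitz constants are small. The exponent is also preserved by small Carleson perturbations, which vanish at the boundary in an averaged sense [6]. An $L^2$ perturbation theory for transversally independent coefficients and their Carleson perturbations is given in [1, 2]. That class neither contains the DKP class nor is contained in it.

Closest to our analysis are two recent papers on the Laplacian. Feneuil, Li and Zhuge [12] preserve the Dirichlet exponent under small bi-Lipschitz deformations and name DKP operators as a possible extension. Feneuil and Li [11] treat the Poisson–Neumann problem for small DKP perturbations of a special algebraic form.

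We prove the following for Lipschitz bodies in every dimension $d\ge2$.

* Let $1<q<\infty$. The elliptic DKP matrices whose adjoint Dirichlet problem is solvable for data in $L^{q'}(\partial B)$ form an open set in the DKP norm. On this set, the flux is an analytic $L^q$-valued function of the coefficients (Theorem 4.1). The base matrix may have a large Carleson norm, and the perturbation needs no algebraic structure. To our knowledge this is new even for $q=2$.
* On this set, the existence theorem and the optimality system of [19] hold without smoothing, and the gradient is a principal value (Theorems 4.3, 5.1, 5.2).
* For $q=2$, the solvability hypothesis is necessary for the cost to be finite for all sources in a tent space (Theorem 5.4). It holds for all square Dini matrices (Proposition 4.2).

Unlike [19], we need no symmetry, continuity or coercivity. We do need the Carleson condition near the bodies. Proposition 5.5 shows that mere continuity cannot replace it.

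Several tools are borrowed. Skew-symmetric corrections and the integration by parts in Lemma 3.6 come from [17], and the duality in Proposition 3.7 follows [16, 18]. Square function bounds for Poisson problems are combined with a fixed point argument in [11]. The principal value is a relative of Dahlberg's bilinear form [7]. The main new step is Lemma 3.5, which absorbs an arbitrary DKP perturbation into a multiplier of the state and a tent space remainder.

Section 2 states the problem, and Section 3 contains the boundary estimates. Existence is proved in Section 4 and the optimality conditions in Section 5. Section 6 treats the rotor.

## 2. Problem formulation

### 2.1. Preliminaries and notation

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. Let $B\subset\Omega$ be a nonempty finite union of disjoint closures of Lipschitz domains such that $U=\Omega\setminus B$ is connected. Write $\Sigma=\partial B$ and $\delta=\operatorname{dist}(\cdot,B)$, and split $\Gamma=\partial\Omega$ into measurable parts $\Gamma_D$ and $\Gamma_N$. Set
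$$V=H^1(U),\quad V_D=\{u\in V:u=0\text{ on }\Gamma_D\},\quad V_0=\{u\in V_D:u=0\text{ on }\Sigma\}.$$
Hardy's inequality $\|u/\delta\|_{L^2(U)}\lesssim\|\nabla u\|_{L^2(U)}$ holds on $V_0$. Functions are real, unmarked integrals are over $U$, and $\|\cdot\|_s$ is the norm of $L^s(\Sigma,\sigma)$. Throughout, $1<q,s<\infty$.

Let $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$, with $\chi$ affine in between. Put $\chi_\varepsilon=\chi(\delta/\varepsilon)$, where always $\varepsilon<\operatorname{dist}(B,\Gamma)/10$.

The letter $I$ denotes those maximal dyadic cubes with $10\operatorname{diam}I\le\ell_I:=\operatorname{dist}(I,B)$ that meet $U$. For $\alpha\ge2$ put
$$z_I=\Big(\frac1{|I|}\int_{I\cap U}|z|^2\Big)^{1/2},\qquad \Delta^\alpha_I=\{\xi\in\Sigma:\operatorname{dist}(\xi,I)<\alpha\ell_I\}.$$
For $r\in\{1,2,\infty\}$, let $T^\alpha_rz(\xi)$ be the $\ell^r$-norm of the family of all $z_I$ with $\xi\in\Delta_I^\alpha$. We omit $\alpha=2$ and set $\|z\|_{s,r}=\|T_rz\|_s$. These are tent space norms [4]. They decrease with $r$, and $T_\infty$ is a nontangential maximal function. Changing $\alpha$ gives an equivalent norm, by the Fefferman–Stein maximal inequality.

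We have $\sigma(\Delta_I)\approx\ell_I^{d-1}$, and the sets $\Delta_I$ of a given scale have bounded overlap. Hence Hölder's inequality gives
$$\int\frac{|yz|}\delta\lesssim\|y\|_{s,r}\|z\|_{s',r'},\qquad \|1_{\{\delta<t\}}\delta z\|_{s,1}\lesssim t\|z\|_{s,\infty},\tag{2.1}$$
$$\|z\|_{2,2}^2\approx\int\frac{|z|^2}\delta,\qquad \|\delta z\|_{2,1}\lesssim\|z\|_{L^2(U)}\lesssim\|z\|_{2,\infty}.\tag{2.2}$$
For functions supported in a fixed set $\{\delta\ge\varepsilon\}$, all these norms are equivalent to the $L^2(U)$-norm.

Define the Carleson space $\mathcal C\subset L^\infty(U)$ by
$$\|m\|_{\mathcal C}^2=\sup_{\xi\in\Sigma,\ \ell>0}\ \ell^{1-d}\sum_{I\subset\{|x-\xi|<\ell\}}\|m\|^2_{L^\infty(I\cap U)}\ell_I^{d-1}.$$
Let $\mathcal S$ consist of the locally Lipschitz $\theta$ with $\|\theta\|_{\mathcal S}=\|\theta\|_{L^\infty}+\|\delta\nabla\theta\|_{\mathcal C}<\infty$. The *DKP class* is the Banach space $\mathcal M=\mathcal S+\mathcal C$. The same symbols are used for vectors and matrices. The spaces $\mathcal S$ and $\mathcal M$ are algebras, and $\mathcal C$ is an ideal in $L^\infty$.

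A Whitney partition of unity gives the usual description
$$\|E\|_{\mathcal M}\approx\|E\|_{L^\infty}+\Big\|\sum_I(\operatorname{osc}_{3I\cap U}E)1_I\Big\|_{\mathcal C}.\tag{2.3}$$
Thus only boundedness is required away from $\Sigma$. Functions with a fixed *square Dini* modulus $\omega$, meaning $\int_0^1\omega(t)^2\,dt/t<\infty$, embed continuously in $\mathcal M$. Elements of $\mathcal M$ need not have boundary values, as $\sin\log\log(1/\delta)$ near $\Sigma$ shows.

### 2.2. The state equation

A matrix $A\in L^\infty$ is *elliptic* if $A\eta\cdot\eta\ge c_0|\eta|^2$ for some $c_0>0$. For such $A$ and $b\in L^\infty$, consider
$$-\operatorname{div}(A\nabla u)+b\cdot\nabla u=f\ \text{ in }U,\qquad u=0\ \text{ on }\Sigma\cup\Gamma_D,\qquad n\cdot A\nabla u=g\ \text{ on }\Gamma_N.$$
We take $g\in L^2(\Gamma_N)$ and $f$ in the Banach space $\mathcal F_q$ with norm $\|\delta f\|_{L^2(U)}+\|\delta f\|_{q,1}$. By Hölder's inequality, $L^{\max(2,q)}(U)\subset\mathcal F_q\subset L^1(U)$. The weak formulation asks for $u\in V_0$ with
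$$a(u,\varphi):=\int A\nabla u\cdot\nabla\varphi+(b\cdot\nabla u)\varphi=\int f\varphi+\int_{\Gamma_N}g\varphi\,d\sigma\quad\text{for all }\varphi\in V_0.\tag{2.4}$$

**Proposition 2.1.** *The form $a$ induces an isomorphism $V_0\to V_0'$.*

*Proof.* The proof of the weak maximum principle [13, Theorem 8.1] uses only the test functions $(\pm u-t)^+\in V_0$, $t\ge0$, and the Sobolev–Poincaré inequality on $V_0$. It gives injectivity. The convection term is compact, so the Fredholm alternative applies. □

For $\Xi\in L^2(U)^d$ with $\operatorname{div}\Xi\in L^1(U)$, define
$$\langle n\cdot\Xi,\varphi\rangle=\int\Xi\cdot\nabla\varphi+\varphi\operatorname{div}\Xi$$
for Lipschitz $\varphi$ vanishing near $\Gamma$. This depends only on $\varphi|_\Sigma$. The *flux* of the state is $v=n\cdot A\nabla u$.

**Lemma 2.2.** *If $\|\Xi\|_{q,\infty}<\infty$, then $n\cdot\Xi\in L^q(\Sigma)$ and $\|n\cdot\Xi\|_q\lesssim\|\Xi\|_{q,\infty}$.*

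*Proof.* Replace $\varphi$ by $\chi_\varepsilon\varphi$ and let $\varepsilon\to0$. All terms tend to zero except
$$\Big|\int\varphi\,\Xi\cdot\nabla\chi_\varepsilon\Big|\lesssim\sum_{\ell_I\approx\varepsilon}\ell_I^{d-1}\Xi_I\sup_I|\varphi|\lesssim\int_\Sigma T_\infty\Xi\,\big(|\varphi|+O(\varepsilon)\big)\,d\sigma.\qquad\square$$

For $\phi\in\operatorname{Lip}(\Sigma)$, let $P\phi\in V$ solve $\operatorname{div}(A^T\nabla P\phi)=0$ with boundary values $\phi$ on $\Sigma$ and $0$ on $\Gamma$.

**Definition 2.3.** $\mathcal G_q$ is the set of elliptic $A\in\mathcal M$ for which $\|P\phi\|_{q',\infty}\le C\|\phi\|_{q'}$ for some $C$ and all $\phi\in\operatorname{Lip}(\Sigma)$.

This is the usual $L^{q'}$ Dirichlet estimate for data on $\Sigma$. It involves neither $b$ nor $\Gamma_N$.

### 2.3. The optimal control problem

**Assumption 1.**

1. $D_{\rm ad}\subset\mathbb R^N$ is nonempty, compact and convex, $f\in\mathcal F_q$ and $g\in L^2(\Gamma_N)$.
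2. The map $\mu\mapsto(A(\mu),b(\mu))\in\mathcal M\times L^\infty$ is continuous on a neighborhood of $D_{\rm ad}$, and each $A(\mu)$ is elliptic.
3. The map $\Phi:L^q(\Sigma)\times\mathbb R^N\to\mathbb R$ is continuous.

Let $u_\mu$ and $v_\mu$ be the state and its flux. Put $J(\mu)=\Phi(v_\mu,\mu)$ if $v_\mu\in L^q(\Sigma)$, and $J(\mu)=\infty$ otherwise. The problem is
$$\min J(\mu)\quad\text{subject to}\quad\mu\in D_{\rm ad}.\tag{P}$$
The unsmoothed cost of [19] is the case
$$q=2,\qquad\Phi(v,\mu)=\tfrac12\|v\|_2^2+\tfrac\kappa2|\mu-\mu^\circ|^2.\tag{2.5}$$

## 3. Estimates near the bodies

In this section $A\in\mathcal M$ is elliptic. Constants may depend on $A$, $b$, the exponents and the geometry.

### 3.1. Two real-variable lemmas

Both lemmas are variants of known facts [4, 15].

**Lemma 3.1.** *We have $\|z\|_{s,\infty}\lesssim\sup\int zh$, where $h\in L^2(U)$ vanishes near $\Sigma$ and $\|\delta h\|_{s',1}\le1$.*

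*Proof.* It suffices to consider finitely many cubes, with $z_I>0$. Choose disjoint sets $G_I\subset\Delta_I$ and $\phi\ge0$ with $\|\phi\|_{s'}=1$ such that $\|\max_I z_I1_{\Delta_I}\|_s=\sum z_I\int_{G_I}\phi$. Put $c_I=\ell_I^{1-d}\int_{G_I}\phi$ and $h=c_Iz/(\ell_Iz_I)$ on $I$. Then $\int zh\approx\sum z_I\int_{G_I}\phi$ and $(\delta h)_I\lesssim c_I$. For $\psi\ge0$ and the Hardy–Littlewood maximal operator $M$ on $\Sigma$,
$$\sum c_I\int_{\Delta_I}\psi\lesssim\sum\int_{G_I}\phi\,M\psi\lesssim\|\psi\|_s.$$
Hence $\|\delta h\|_{s',1}\lesssim1$. □

**Lemma 3.2.** *Let $H\ge0$ be measurable on $\Sigma$. Suppose that*
$$\sum_{\ell_I\le\ell,\ \Delta_I\cap K\ne\emptyset}z_I^2\ell_I^{d-1}\le\ell^{d-1}\sup_KH^2\tag{3.1}$$
*for all $\ell>0$ and all nonempty compact $K\subset\Sigma$ with $\operatorname{diam}K\le\ell$. Then $\|z\|_{s,2}\lesssim\|H\|_s$. In particular,*
$$\|mz\|_{s,2}\lesssim\|m\|_{\mathcal C}\|z\|_{s,\infty}.\tag{3.2}$$

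*Proof.* We may assume that only finitely many $z_I$ are nonzero. Let $O=\{T_2^3z>t\}$, an open set. If $O\ne\Sigma$, Vitali's lemma covers $O$ by surface balls $O_j$ of diameter at most $\ell_j$, each meeting $\Sigma\setminus O$, with $\sum\ell_j^{d-1}\lesssim\sigma(O)$. If $O=\Sigma$, take $O_1=\Sigma$ and $\ell_1=\operatorname{diam}\Omega$.

On $O_j$, the cubes with $\ell_I>\ell_j$ contribute at most $t^2$ to $(T_2z)^2$. So (3.1) gives $3t^2\sigma(K)\lesssim\gamma^2t^2\ell_j^{d-1}$ for every compact $K\subset O_j\cap\{T_2z>2t,\ H\le\gamma t\}$. Thus
$$\sigma\{T_2z>2t,\ H\le\gamma t\}\lesssim\gamma^2\sigma\{T_2^3z>t\}.$$
Integrate against $t^{s-1}dt$, change the aperture, and take $\gamma$ small. For (3.2), apply the result to $mz$ with $H=C\|m\|_{\mathcal C}T_\infty z$. □

### 3.2. Splitting a perturbation

**Lemma 3.3.** *There are a Lipschitz function $\rho\approx\delta$ with $\nabla\rho\in\mathcal S$ and a smooth vector field $e$ on $\mathbb R^d$ such that $e\cdot\nabla\rho\gtrsim1$ near $\Sigma$.*

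*Proof.* By [14, Lemma 1.5.1.9] there is a smooth $e$ with $-e\cdot n\gtrsim1$ a.e. on $\Sigma$. In a chart where $U=\{x_d>\gamma(x')\}$, define $t=\rho_j(x)$ by
$$x_d=Lt+(\eta_t*\gamma)(x'),$$
with a compactly supported mollifier $\eta\ge0$ and $L$ large. This is the Dahlberg–Kenig–Nečas–Stein map. It is bi-Lipschitz, and $t\nabla^2_{x',t}(\eta_t*\gamma)$ satisfies the Carleson condition with suprema over Whitney balls; see [17] and [9, §2.2]. So, within the chart, $\rho_j\approx\delta$ and $\delta\nabla^2\rho_j\in\mathcal C$. Moreover,
$$\nabla\rho_j=\big(L+\partial_t\eta_t*\gamma\big)^{-1}\,\eta_t*(-\nabla\gamma,1).$$
This is a positive average of nearby values of $-n$, so $e\cdot\nabla\rho_j\gtrsim1$ for small $t$.

Set $\rho=\zeta_0+\sum_{j\ge1}\zeta_j\rho_j$ for a smooth partition of unity with $\zeta_0=0$ near $\Sigma$. Then $\nabla\rho=\sum\zeta_j\nabla\rho_j+O(\delta)$ and $\nabla^2\rho=\sum\zeta_j\nabla^2\rho_j+O(1)$, which gives the claims. □

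**Lemma 3.4.** *Every vector field $y\in\mathcal M$ can be written as*
$$y=\theta A\nabla\rho+S\nabla\rho+m,\qquad\|\theta\|_{\mathcal S}+\|S\|_{\mathcal S}+\|m\|_{\mathcal C}\lesssim\|y\|_{\mathcal M},$$
*with scalar $\theta$ and skew-symmetric $S$. For $y=e$ one can take $\theta\gtrsim1$.*

*Proof.* Let $\nu=\nabla\rho$, and let $A^1,y^1$ be the $\mathcal S$-parts in almost optimal decompositions of $A,y$. Choose $c_0>0$ with $A\nu\cdot\nu\ge c_0$ and $|\nu|^2\ge c_0$ near $\Sigma$. Put
$$\theta=\frac{y^1\cdot\nu}{\max(A^1\nu\cdot\nu,c_0)},\qquad z=y^1-\theta A^1\nu,\qquad S=\frac{z\nu^T-\nu z^T}{\max(|\nu|^2,c_0)}.$$
These belong to $\mathcal S$. Near $\Sigma$, the first denominator differs from $A^1\nu\cdot\nu$ by at most $C|A-A^1|$, and the second equals $|\nu|^2$. Hence $z\cdot\nu\in\mathcal C$ and $S\nu-z\in\mathcal C$, with norms $\lesssim\|y\|_{\mathcal M}$. This proves the decomposition.

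For $y=y^1=e$ we have $\theta\ge c_1>0$ near $\Sigma$. Replacing $\theta$ by $\max(\theta,c_1)$ changes $m$ only away from $\Sigma$. □

For $u\in V_0$ define
$$[u]=\|u/\rho\|_{q,\infty}+\|\rho\nabla(u/\rho)\|_{q,2}.$$
Let $Y$ be the Banach space of all $u\in V_0$ with $\|u\|_Y=\|u\|_V+[u]<\infty$. Since $\nabla u=(u/\rho)\nabla\rho+\rho\nabla(u/\rho)$,
$$\|\nabla u\|_{q,\infty}\lesssim[u].\tag{3.3}$$

**Lemma 3.5.** *For a matrix $E\in\mathcal M$ and $u\in Y$ there are $\theta\in\mathcal S$ and a field $R$ such that*
$$\operatorname{div}(E\nabla u)=\operatorname{div}\big(A\nabla(\theta u)+R\big),$$
$$[\theta u]+\|R\|_{q,2}\lesssim\|E\|_{\mathcal M}[u],\qquad\|\theta u\|_V+\|R\|_{L^2(U)}\lesssim\|E\|_{\mathcal M}\|u\|_V.$$

*Proof.* Apply Lemma 3.4 to $y=E\nabla\rho$ and write $u=\rho\lambda$. Then
$$E\nabla u=(\theta A+S)\nabla u+(E-\theta A-S)\rho\nabla\lambda+\lambda m.$$
We have $\theta A\nabla u=A\nabla(\theta u)-uA\nabla\theta$. With $(\operatorname{div}S)_i=\sum_j\partial_jS_{ij}$, skew-symmetry gives $\operatorname{div}(S\nabla u)=-\operatorname{div}(u\operatorname{div}S)$. So the identity holds with
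$$R=(E-\theta A-S)\rho\nabla\lambda+\lambda\,(m-\rho A\nabla\theta-\rho\operatorname{div}S).$$
The last bracket lies in $\mathcal C$, and $\rho\nabla(\theta\lambda)=\theta\rho\nabla\lambda+\lambda\rho\nabla\theta$. The bounds follow from (3.2) and Hardy's inequality. □

### 3.3. A priori bounds

We first consider
$$w\in H_0^1(U),\qquad-\operatorname{div}(A\nabla w)=f-\operatorname{div}R,\qquad\delta f,\ R\in L^2(U).\tag{3.4}$$

**Lemma 3.6.** (a) *If $y\in V$ vanishes on $\Gamma$ and $-\operatorname{div}(A^T\nabla y)=h\in L^2(U)$, then*
$$\|\delta\nabla y\|_{s,2}\lesssim\|y\|_{s,\infty}+\|\delta^2h\|_{s,1}.$$
(b) *Solutions of (3.4) satisfy $[w]\lesssim\|w/\rho\|_{q,\infty}+\|R\|_{q,2}+\|\delta f\|_{q,1}$.*

*Proof.* Apply Lemma 3.4 to $e$ and set $\tau=\theta\rho\approx\delta$. Then
$$A\nabla\tau=Z+m_1,\qquad Z=e-\operatorname{div}(\rho S),\qquad m_1=\rho\operatorname{div}S+\rho A\nabla\theta-m\in\mathcal C.$$
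Both $Z$ and $\operatorname{div}Z=\operatorname{div}e$ are bounded. For $K,\ell$ as in Lemma 3.2, let
$$\psi=\chi\Big(\frac{\operatorname{dist}(\cdot,K)}{10\delta}\Big)\,\chi\Big(\frac\delta{2\ell}\Big)\,(1-\chi_\varepsilon).$$
Then $\delta|\nabla\psi|\lesssim1$, and $\psi=1$ on those cubes in (3.1) with $\ell_I\ge2\varepsilon$.

In case (a), put $z=y$, $R=0$, $f=\delta h$, and test with $\psi^2\tau z$. In case (b), put $z=w/\tau$ and test with $\psi^2z$. In both cases,
$$\int\psi^2\big(\tau A\nabla z\cdot\nabla z+zA\nabla\tau\cdot\nabla z\big)\lesssim\int\psi|\nabla\psi||z|\big(\delta|\nabla z|+|z|+|R|\big)+\psi^2\big(|R||\nabla z|+|fz|\big).$$
Since $\psi z\in H_0^1(U)$,
$$\int\psi^2zZ\cdot\nabla z=-\frac12\int\psi^2z^2\operatorname{div}e-\int\psi z^2Z\cdot\nabla\psi.$$
Ellipticity and Young's inequality now give, with $m_2=|m_1|+\delta^{1/2}\in\mathcal C$,
$$\int\psi^2\delta|\nabla z|^2\lesssim\int\psi^2z^2\frac{m_2^2}\delta+\int z^2|\nabla\psi|+\int\psi^2\Big(\frac{|R|^2}\delta+|fz|\Big).\tag{3.5}$$

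Let $H=T^{30}_\infty z+T^{30}_2R+T^{30}_1(\delta f)$ and $t=\sup_KH$. We show that each term on the right of (3.5) is $\lesssim t^2\ell^{d-1}$.

The cubes meeting $\operatorname{supp}\psi$, and their sets $\Delta_I$, lie in one ball of radius $C\ell$ centered on $K$. They satisfy $\operatorname{dist}(I,K)\le22\ell_I$, so $z_I\le t$. The Carleson condition therefore bounds the first term.

If $\nabla\psi\not\equiv0$ on $I$ and $\xi\in\Delta_I$, then $\ell_I$ is comparable to $\operatorname{dist}(\xi,K)$, to $\ell$, or to $\varepsilon$. These sets $\Delta_I$ thus have bounded overlap, and the sum of their $\ell_I^{d-1}$ is $\lesssim\ell^{d-1}$. This bounds the second term.

Finally, let $\xi\in\Sigma$ and let $\xi'\in K$ be nearest to $\xi$. If $I$ meets $\operatorname{supp}\psi$ and $\xi\in\Delta_I$, then $\xi'\in\Delta_I^{30}$. Summing over these cubes gives
$$\sum\big(R_I^2+(\delta f)_Iz_I\big)1_{\Delta_I}(\xi)\le2t^2 .$$
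Integration in $\xi$ bounds the third term.

Let $\varepsilon\to0$ and apply Lemma 3.2 to $\delta\nabla z$. This proves (a). For (b), use in addition $\rho\nabla(w/\rho)=\tau\nabla z+z\rho\nabla\theta$ and (3.2). □

**Proposition 3.7.** *If $A\in\mathcal G_q$, solutions of (3.4) satisfy*
$$[w]\lesssim\|R\|_{q,2}+\|\delta f\|_{q,1}.\tag{3.6}$$
*Conversely, if (3.6) holds for $R=0$ and all $f\in L^2(U)$ vanishing near $\Sigma$, then $A\in\mathcal G_q$.*

*Proof.* Let $h\in L^2(U)$ vanish near $\Sigma$, and let $y\in H_0^1(U)$ solve $-\operatorname{div}(A^T\nabla y)=h$. We claim that
$$\|y\|_{q',\infty}+\|\delta\nabla y\|_{q',2}\lesssim\|\delta^2h\|_{q',1}.\tag{3.7}$$
Write $y=\sum y^I$, where $y^I$ has source $h1_I$, and put $c_I=\ell_I^2h_I$. The energy estimate and Hardy's inequality give $\|y^I\|_{L^2(3I\cap U)}\lesssim c_I\ell_I^{d/2}$. By local boundedness, $|y^I|\lesssim c_I$ on $U\cap\partial(2I)$. The maximum principle extends this bound to $U\setminus2I$.

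Choose Lipschitz $\phi_I$ with $1_{\Delta_I}\le\phi_I\le1_{\Delta^3_I}$. If $\ell_I$ is below a fixed small $\ell_0$, the boundary Hölder estimate and Harnack's inequality give $P\phi_I\gtrsim1$ on $2I$. For these cubes the maximum principle yields $|y^I|\lesssim c_IP\phi_I$ on $U\setminus2I$. Therefore
$$|y|\lesssim P\Big(\sum c_I\phi_I\Big)+\sum|y^I|1_{2I}+\sum_{\ell_I\ge\ell_0}c_I.$$
Both $\sum c_I\phi_I$ and $T_\infty(\sum|y^I|1_{2I})$ are $\lesssim T_1^3(\delta^2h)$, and the last sum has a bounded number of terms. Definition 2.3 and Lemma 3.6(a) prove (3.7).

By (2.1) and (3.7),
$$\int wh=\int R\cdot\nabla y+fy\lesssim\big(\|R\|_{q,2}+\|\delta f\|_{q,1}\big)\|\delta^2h\|_{q',1}.$$
Lemma 3.1 now bounds $\|w/\rho\|_{q,\infty}$, and Lemma 3.6(b) gives (3.6).

For the converse, Green's formula gives $\int fP\phi=-\langle n\cdot A\nabla w,\phi\rangle$. By Lemma 2.2 and (3.3), this is $\lesssim\|\delta f\|_{q,1}\|\phi\|_{q'}$. Apply Lemma 3.1. □

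**Proposition 3.8.** *Let $A\in\mathcal G_q$ and $b\in L^\infty$. There is $\varepsilon>0$ such that every $w\in V_0$ solving $-\operatorname{div}(A\nabla w)+b\cdot\nabla w=f-\operatorname{div}R$ in $U$, with $\delta f,R\in L^2(U)$, satisfies*
$$[w]\lesssim\|R\|_{q,2}+\|\delta f\|_{q,1}+\|w\|_{H^1(\{\delta>\varepsilon\})}.$$

*Proof.* Assume the right side is finite. For $z\in H_0^1(U)$, let $Gz$ solve (3.4) with right side $1_{\{\delta<2\varepsilon\}}b\cdot\nabla z$. Hardy's inequality gives $\|Gz\|_V\le C\varepsilon\|z\|_V$. From (2.1), (3.3) and (3.6) we get $[Gz]\le C\varepsilon[z]$. Fix $\varepsilon$ with $C\varepsilon\le1/2$. Then $1+G$ is invertible on both $H_0^1(U)$ and $Y\cap H_0^1(U)$.

For $z=\chi_\varepsilon w$, the function $z+Gz$ solves (3.4) with data
$$R_1=\chi_\varepsilon R+wA\nabla\chi_\varepsilon,\qquad f_1=\chi_\varepsilon f+(R-A\nabla w+wb)\cdot\nabla\chi_\varepsilon.$$
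It lies in $Y$ by (3.6). Hence $z\in Y$ and $[z]\le2[z+Gz]$, which has the required bound. The remainder $w-z$ is supported in $\{\delta\ge\varepsilon\}$. □

## 4. Existence of optimal solutions

**Theorem 4.1.** *The set $\mathcal G_q$ is open in $\mathcal M$. For $f\in\mathcal F_q$ and $g\in L^2(\Gamma_N)$, the map*
$$\mathcal G_q\times L^\infty\ni(A,b)\longmapsto(u,v)\in Y\times L^q(\Sigma)$$
*is well defined and real analytic.*

*Proof.* Fix $(A,b)$. By Proposition 3.8, $u\in Y$. For $(E,c)\in\mathcal M\times L^\infty$ and $z\in Y$, define $Kz\in V_0$ by
$$a(Kz,\varphi)=\int E\nabla z\cdot\nabla\varphi+(c\cdot\nabla z)\varphi\quad\text{for all }\varphi\in V_0.$$
Take $\theta,R$ from Lemma 3.5 for $E$ and $z$. Then $Kz-\theta z$ solves the equation of Proposition 3.8 with this $R$ and with source $c\cdot\nabla z-b\cdot\nabla(\theta z)$. Together with Proposition 2.1, (2.1) and (3.3), this gives
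$$\|Kz\|_Y\lesssim\big(\|E\|_{\mathcal M}+\|c\|_{L^\infty}\big)\|z\|_Y.$$
The operator $K$ is linear in $(E,c)$. For small $(E,c)$, the state belonging to $(A+E,b+c)$ is therefore the power series $\tilde u=\sum_{j\ge0}(-K)^ju$, which converges in $Y$.

The field $\Xi=(A+E)\nabla\tilde u$ is then analytic for the norm $\|\Xi\|_{L^2(U)}+\|\Xi\|_{q,\infty}$. Its divergence $(b+c)\cdot\nabla\tilde u-f$ is analytic in $L^1(U)$. By Lemma 2.2, the flux is analytic in $L^q(\Sigma)$.

To prove openness, take $b=c=0$ and $\Gamma_D=\Gamma$. Lemma 3.5 and (3.6) give $[Kz]\lesssim\|E\|_{\mathcal M}[z]$. So $[\tilde u]\le2[u]\lesssim\|\delta f\|_{q,1}$ for small $E$. The converse part of Proposition 3.7 gives $A+E\in\mathcal G_q$. □

To identify members of $\mathcal G_q$ we use two published results for bounded Lipschitz domains.

* The Dirichlet problem for the Laplacian satisfies the nontangential maximal estimate in $L^2$ [5].
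* Let $A$ be real and elliptic, possibly nonsymmetric. Suppose that its squared oscillation on Whitney balls, divided by the distance to the boundary, is the density of a Carleson measure. Then the estimate holds in $L^s$ for all sufficiently large $s<\infty$ ([17], in the form of [9, Theorem 2.3]).

**Proposition 4.2.** (a) *Every elliptic $A\in\mathcal M$ lies in $\mathcal G_q$ for all $q$ sufficiently close to $1$.*

(b) *If an elliptic $A$ has a square Dini modulus of continuity near $\Sigma$, then $A\in\mathcal G_2$.*

Part (b) is essentially classical [6, 10]. We include a proof for our setting.

*Proof.* (a) Let $A'=A$ on $\{\delta<3\varepsilon\}$, and let $A'$ be the identity elsewhere. By (2.3) and the second result, $A'\in\mathcal G_q$ for $q$ near $1$. Let $P'$ be its solution operator. The function $y=P\phi-\chi_\varepsilon P'\phi\in H_0^1(U)$ solves the equation for $A^T$ with a right side supported in $\{\varepsilon\le\delta\le2\varepsilon\}$. By Caccioppoli's inequality, this right side has $H^{-1}$-norm $\lesssim\|\phi\|_{q'}$. The energy estimate and local boundedness near $\Sigma$ give $T_\infty y\lesssim\|\phi\|_{q'}$.

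(b) For $\xi\in\Sigma$, the constant matrix $A(\xi)$ lies in $\mathcal G_2$, by [5] and a linear change of variables. Put $E_r=\chi(|\cdot-\xi|/r)(A-A(\xi))$. Its oscillation on $3I$ is $\lesssim\omega(\ell_I)+\omega(2r)\ell_I/r$, and it vanishes unless $\ell_I\le3r$. By (2.3), $\|E_r\|_{\mathcal M}\to0$ as $r\to0$. Theorem 4.1 shows that $A$ agrees near $\xi$ with an element of $\mathcal G_2$.

Take a finite smooth partition of unity $(\zeta_j)$ near $\Sigma$ subordinate to these neighborhoods. Let $w$ solve (3.4) with $R=0$. Then $\zeta_jw$ solves (3.4) for a matrix in $\mathcal G_2$, with field $wA\nabla\zeta_j$ and source $\zeta_jf-A\nabla w\cdot\nabla\zeta_j$. By (3.6), (2.2) and Hardy's inequality,
$$[w]\lesssim\|\delta f\|_{2,1}+\|w\|_V\lesssim\|\delta f\|_{2,1}.$$
Proposition 3.7 gives $A\in\mathcal G_2$. □

**Theorem 4.3.** *Let Assumption 1 hold, and let $A(\mu)\in\mathcal G_q$ for all $\mu\in D_{\rm ad}$. Then $J$ is finite and continuous on $D_{\rm ad}$, and* (P) *has a solution.*

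*Proof.* Continuity follows from Theorem 4.1, and $D_{\rm ad}$ is compact. □

## 5. First-order necessary optimality conditions

**Assumption 2.** The two maps in Assumption 1 are of class $C^k$, where $1\le k\le\infty$, or are real analytic.

### 5.1. The adjoint system

Given $\phi\in L^{q'}(\Sigma)$, consider
$$\begin{aligned}-\operatorname{div}(A^T\nabla p+bp)&=0\ \text{ in }U,& p&=\phi\ \text{ on }\Sigma,\\ n\cdot(A^T\nabla p+bp)&=0\ \text{ on }\Gamma_N,& p&=0\ \text{ on }\Gamma_D.\end{aligned}\tag{5.1}$$
We call $p$ a *solution* if the following hold:

* $(1-\chi_\varepsilon)p\in V_0$ for all $\varepsilon$, and $a(\varphi,p)=0$ for all $\varphi\in V_0$ vanishing near $\Sigma$;
* $\|p\|_{q',\infty}<\infty$;
* for a.e. $\xi\in\Sigma$, $(p-\phi(\xi))_I\to0$ as $\ell_I\to0$ with $\xi\in\Delta_I$.

**Theorem 5.1.** *Let $A\in\mathcal G_q$ and $b\in L^\infty$. For each $\phi\in L^{q'}(\Sigma)$, problem (5.1) has a unique solution $p_\phi$, and $\|p_\phi\|_{q',\infty}\lesssim\|\phi\|_{q'}$.*

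*Proof.* Let $w$ be the state for $g=0$ and a source $f\in L^2(U)$ vanishing near $\Sigma$. We first show that
$$[w]\lesssim\|\delta f\|_{q,1}.\tag{5.2}$$
By Proposition 3.8 and Caccioppoli's inequality, it suffices to bound $Q=\|w\|_{L^2(\{\delta>\varepsilon/2\})}$. Let $y\in V_0$ solve $a(\varphi,y)=\int_{\{\delta>\varepsilon/2\}}w\varphi$ for all $\varphi\in V_0$. Then $\|y\|_V\lesssim Q$. Local boundedness [13, Theorem 8.25] gives $|y|\lesssim Q$ on $\{\delta<\varepsilon/4\}$. Hence $Q^2=\int fy\lesssim Q\|\delta f\|_{q,1}$, which proves (5.2).

*Existence.* For Lipschitz $\phi$, Proposition 2.1 gives $p_\phi\in V_D$ with trace $\phi$ on $\Sigma$ and $a(\cdot,p_\phi)=0$ on $V_0$. Thus
$$\int fp_\phi=-\langle n\cdot A\nabla w,\phi\rangle.\tag{5.3}$$
The asserted bound follows from (5.2), (3.3) and Lemmas 2.2 and 3.1.

If $\bar\phi$ is a Lipschitz extension of $\phi$, then $\|p_\phi-\bar\phi\|_{2,2}<\infty$ by Hardy's inequality. This implies the boundary convergence. For general $\phi$, approximate in $L^{q'}$ by Lipschitz functions. The solutions converge in $\|\cdot\|_{q',\infty}$, which preserves the a.e. boundary convergence. By Caccioppoli's inequality they also converge in $H^1$ away from $\Sigma$.

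*Uniqueness.* Let $p$ be a solution with $\phi=0$. Put $\eta=1-\chi_\varepsilon$, where now $\varepsilon\to0$. Eventually $\eta=1$ on $\operatorname{supp}f$, so
$$\int fp=a(w,\eta p)-a(\eta w,p)=\int pA\nabla w\cdot\nabla\eta-wA\nabla\eta\cdot\nabla p-wp\,b\cdot\nabla\eta.$$
Only cubes with $\ell_I\approx\varepsilon$ contribute. By Caccioppoli's inequality for $p$, the right side is $\lesssim[w]\,\|1_{\{\delta<4\varepsilon\}}p\|_{q',\infty}$. This tends to zero by dominated convergence. Since $f$ is arbitrary, $p=0$. □

### 5.2. The reduced gradient and the optimality condition

**Theorem 5.2.** *Let Assumptions 1 and 2 hold, and let $\mu^*\in D_{\rm ad}$ satisfy $A(\mu^*)\in\mathcal G_q$. Then $J$ is finite and of class $C^k$, respectively analytic, near $\mu^*$.*

*Let $u^*,v^*$ be the state and flux at $\mu^*$, and let $p^*$ solve (5.1) at $\mu^*$ with $\phi=\Phi_v(v^*,\mu^*)$. Write $A_j=\partial_{\mu_j}A(\mu^*)$ and $b_j=\partial_{\mu_j}b(\mu^*)$. Then the following limit exists, and*
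$$\partial_jJ(\mu^*)=\Phi_{\mu_j}(v^*,\mu^*)+\lim_{\varepsilon\to0}\int_{\{\delta>\varepsilon\}}A_j\nabla u^*\cdot\nabla p^*+(b_j\cdot\nabla u^*)p^*.\tag{5.4}$$
*If $\mu^*$ is a local solution of* (P), *then*
$$\nabla J(\mu^*)\cdot(\mu-\mu^*)\ge0\quad\text{for all }\mu\in D_{\rm ad}.\tag{5.5}$$

For the cost (2.5), we have $p^*=n\cdot A(\mu^*)\nabla u^*$ on $\Sigma$ and $\Phi_{\mu_j}=\kappa(\mu^*_j-\mu_j^\circ)$. This is the system of [19, Theorems 4.7, 4.8] with $F=\mathrm{Id}$.

*Proof.* The regularity of $J$ follows from Theorem 4.1, and (5.5) follows from the convexity of $D_{\rm ad}$.

Let $\dot u$ and $\dot v[E,c]$ be the derivatives of state and flux at $(A(\mu^*),b(\mu^*))$ in the direction $(E,c)$. Differentiating the definition of the flux gives
$$\langle\dot v[E,c],\varphi\rangle=a(\dot u,\varphi)+\int E\nabla u^*\cdot\nabla\varphi+(c\cdot\nabla u^*)\varphi.$$
The right side is a functional on $V_D$ that vanishes on $V_0$. So, for Lipschitz $\phi$, we may insert $\varphi=p_\phi$. Since $a(\dot u,p_\phi)=0$,
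$$\langle\dot v[E,c],\phi\rangle=\int E\nabla u^*\cdot\nabla p_\phi+(c\cdot\nabla u^*)p_\phi.\tag{5.6}$$

Put $(E_\varepsilon,c_\varepsilon)=1_{\{\delta>\varepsilon\}}(E,c)$. In the decomposition
$$1_{\{\delta>\varepsilon\}}=(1-\chi_\varepsilon)+\chi_\varepsilon1_{\{\delta>\varepsilon\}},$$
the first term is bounded in $\mathcal S$ and the second in $\mathcal C$, uniformly in $\varepsilon$. By Theorem 4.1, the functions $\dot v[E_\varepsilon,c_\varepsilon]$ are therefore bounded in $L^q(\Sigma)$. By (5.6), they converge to $\dot v[E,c]$ when tested with Lipschitz $\phi$. Hence they converge weakly in $L^q(\Sigma)$.

For fixed $\varepsilon$, identity (5.6) for $(E_\varepsilon,c_\varepsilon)$ extends by density to all $\phi\in L^{q'}(\Sigma)$. Take $\phi=\Phi_v(v^*,\mu^*)$ and $(E,c)=(A_j,b_j)$, and let $\varepsilon\to0$. The chain rule gives (5.4). □

By Proposition 4.2(a), no solvability hypothesis is needed if $f$ is bounded and $\Phi$ is $C^1$ on $L^1(\Sigma)\times\mathbb R^N$. This covers smooth functions of the force $\int_\Sigma v\,n\,d\sigma$.

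**Corollary 5.3.** *Let Assumptions 1 and 2 hold with the cost (2.5), and let $A(\mu)\in\mathcal G_2$ on $D_{\rm ad}$. Let bounded linear operators $F_i$ on $L^2(\Sigma)$ converge strongly to the identity, and put $J_i(\mu)=\Phi(F_iv_\mu,\mu)$. Then $J_i\to J$ and $\nabla J_i\to\nabla J$ uniformly on $D_{\rm ad}$. In particular, limits of global minimizers of $J_i$ solve* (P), *and limits of stationary points of $J_i$ on $D_{\rm ad}$ satisfy (5.5).*

*Proof.* By Theorem 4.1, the functions $v_\mu$ and $\partial_jv_\mu$, $\mu\in D_{\rm ad}$, form a compact subset of $L^2(\Sigma)$. Strong convergence is uniform on compact sets. □

### 5.3. Sharpness of the hypotheses

**Theorem 5.4.** *Let Assumptions 1 and 2 hold with the cost (2.5). For fixed $g$ and $\mu^*\in D_{\rm ad}$, the following are equivalent:*

1. *$J(\mu^*)<\infty$ for every $f\in\mathcal F_2$;*
2. *$A(\mu^*)\in\mathcal G_2$;*
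3. *the conclusions of Theorem 5.2 hold for every $f\in\mathcal F_2$.*

*Proof.* Only the implication from 1 to 2 remains. By linearity we may take $g=0$. The closed graph theorem and (2.2) give $\|v\|_2\lesssim\|\delta f\|_{2,1}$. For Lipschitz $\phi$, identity (5.3) uses only Proposition 2.1. Together with Lemma 3.1 and (2.2), it yields
$$\|p_\phi\|_{L^2(U)}\lesssim\|p_\phi\|_{2,\infty}\lesssim\|\phi\|_2.$$
Let $y=\chi_\varepsilon p_\phi-P\phi\in H_0^1(U)$. Then $-\operatorname{div}(A^T\nabla y)$ equals $\operatorname{div}(\chi_\varepsilon p_\phi b)$ plus cutoff terms supported in $\{\varepsilon\le\delta\le2\varepsilon\}$. By Caccioppoli's inequality, its $H^{-1}$-norm is $\lesssim\|p_\phi\|_{L^2(U)}$. Thus
$$\|y\|_{2,\infty}\le\|y\|_{2,2}\lesssim\|y\|_V\lesssim\|\phi\|_2,$$
and so $\|P\phi\|_{2,\infty}\lesssim\|\phi\|_2$. □

The next example uses lacunary oscillations, in the spirit of the singular elliptic measures of [10].

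**Proposition 5.5.** *Let $\omega$ be a concave modulus of continuity with $\int_0^1\omega(t)^2\,dt/t=\infty$. On a planar annulus there are smooth data and a scalar function $E$ with modulus $C\omega$ such that, for $A(\mu)=(1+\mu E)\,\mathrm{Id}$, $b=0$ and $J(\mu)=\frac12\|v_\mu\|_2^2$,*
$$\frac{J(\mu)-J(0)}{\mu^2}=\frac{\|v_\mu-v_0\|_2^2}{2\mu^2}\longrightarrow\infty\quad\text{as }\mu\to0.$$
*Hence the flux is not differentiable in $L^2(\Sigma)$ at $0$, and $J$ is not twice differentiable there.*

*Proof.* Use the conformal coordinates $t=\log|x|\in(0,1)$ and $\vartheta=\arg x$, with $\Sigma=\{t=0\}$. Take $\Gamma_N=\Gamma$, $f=0$ and $g=1/|x|$. Then $u_0=t$ and $v_0=-1$. Green's formula gives $\langle v_\mu,1\rangle=-2\pi$ for all small $\mu$. This proves the stated equality, where the value $\infty$ is allowed.

Choose $0\le\eta\in C_c^\infty(1,2)$ with $\eta\ne0$, put $n_j=4^j$, and set
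$$E=\sum_{j\ge1}\omega(1/n_j)\,\eta(n_jt)\cos(n_j\vartheta).$$
The terms have disjoint supports. Over a distance $h$, the $j$-th term varies by at most $C\omega(1/n_j)\min(1,n_jh)\le C\omega(h)$. So $E$ has modulus $C\omega$.

A Neumann series in $V_0$ shows that $v_\mu$ is differentiable in $H^{-1/2}(\Sigma)$, and (5.6) holds for Lipschitz $\phi$. For $\phi=\cos(n_j\vartheta)$ we have $p_\phi=\phi\cosh(n_j(1-t))/\cosh n_j$. Therefore
$$|\langle\dot v,\phi\rangle|=\pi\,\omega(1/n_j)\int_0^1n_j\eta(n_jt)\frac{\sinh(n_j(1-t))}{\cosh n_j}\,dt\gtrsim\omega(1/n_j).$$
Bessel's inequality and Fatou's lemma give
$$\liminf_{\mu\to0}\frac{\|v_\mu-v_0\|_2^2}{\mu^2}\gtrsim\sum_j\omega(4^{-j})^2=\infty.\qquad\square$$

## 6. An application: a rotor with Lipschitz blades

As in [19, Section 6], let finitely many blades undergo rigid motions that depend smoothly on $\mu$. The blades may have any Lipschitz shape. We assume that they stay disjoint, inside $\Omega$, and away from the support of $f\in L^2(\Omega)$. Let the physical diffusion matrix $\alpha\in C^{k+1}(\overline\Omega)$ be elliptic, and let the convection field be $\beta\in C^k(\overline\Omega)$, where $1\le k<\infty$. For $k=1$, this is one more derivative of $\alpha$ than is assumed in [19].

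Fix a reference configuration $\mu_0$. Let $M_{i,\mu}$ be the motion of the $i$-th blade relative to it. Choose smooth cutoffs $\zeta_i$ equal to $1$ near that blade, with disjoint supports avoiding $\Gamma$ and $\operatorname{supp}f$. For $\mu$ near $\mu_0$,
$$\Psi(x)=x+\sum_i\zeta_i(x)(M_{i,\mu}x-x)$$
is a diffeomorphism. It transforms the state equation into (2.4) with
$$A=(\det D\Psi)\,D\Psi^{-1}(\alpha\circ\Psi)D\Psi^{-T},\qquad b=(\det D\Psi)\,D\Psi^{-1}(\beta\circ\Psi).$$
This pair is a $C^k$ function of $\mu$ with values in $\operatorname{Lip}\times L^\infty\subset\mathcal M\times L^\infty$. By Proposition 4.2(b), $A\in\mathcal G_2$. Since $\Psi$ is an isometry near each blade, the cost (2.5) is unchanged.

The reference configuration was arbitrary, so the unsmoothed cost is $C^k$ on $D_{\rm ad}$ and attains its minimum. Every local minimizer satisfies (5.1), (5.4) and (5.5).

## 7. Conclusions and outlook

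For coefficients that depend differentiably on the control in $\mathcal M\times L^\infty$, the smoothing operator of [19] can be dropped wherever the $L^2$ Dirichlet estimate holds. This condition is equivalent to finiteness of the cost for all sources in $\mathcal F_2$, and it is automatic for square Dini matrices. It accounts, at the continuous level, for the behavior of $F=\mathrm{Id}$ observed in [19].

We have not treated discretization errors. The proof of Proposition 3.7 uses the maximum principle, so an extension to the Stokes system would need a different argument at that point.
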